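# An Optimal Clipped Augmented Lagrangian Method for $(L_0,L_1)$-Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex $(L_0,L_1)$-smooth objective under linear constraints, the inexact augmented Lagrangian method of Vyguzov and Stonyakin uses $O(1/\varepsilon)$ gradients, with an additive term $(L_1R)^2$ and a line-search factor. We give a method that uses
$$O\Big(1+L_1R+\sqrt{(L_0+L_1\|\nabla f(x^\star)\|)R^2/\varepsilon}\Big)$$
gradients and $O(1+\|A\|RY/\varepsilon)$ matrix-vector products. Here $R$ bounds the initial distance to a solution $x^\star$, and $Y$ bounds its multiplier. Both counts are optimal up to absolute constants. The method needs no line search, function values, bounded domain or estimate of $\|\nabla f(x^\star)\|$.

We also prove that leaving the feasible set is necessary. For deterministic methods that query only feasible points, the sharp additive term is $L_1R\sqrt{\ln(L_1R)}$.

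## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in Q}f(x)\quad\text{s.t.}\quad Ax=b.\tag{1}$$
The set $Q\subseteq\mathbb R^n$ is closed and convex, its Euclidean projection $\Pi_Q$ is available, and $f:\mathbb R^n\to\mathbb R$ is convex and $(L_0,L_1)$-smooth. Norms are Euclidean or spectral.

**Definition 1.** Let $L_0,L_1>0$ and $M(x)=L_0+L_1\|\nabla f(x)\|$. A differentiable function $f$ is *$(L_0,L_1)$-smooth* if $\nabla f$ is locally Lipschitz and, for all $x,v$ and almost all $t$,
$$\big\|\tfrac{d}{dt}\nabla f(x+tv)\big\|\le M(x+tv)\|v\|.\tag{2}$$

This is the class used in [10, Lemma 2.2]. For $f\in C^2$ it is the condition $\|\nabla^2f(x)\|\le M(x)$ of Zhang et al. [16]. Examples include $\|x\|^p$ with $p\ge2$, exponentials of linear forms, and the logistic loss.

The unconstrained case is well understood. After the accelerated methods of [3, 11, 12], Rudomanov et al. [10] proved the lower bound $\Omega(L_1R+\sqrt{L_0R^2/\varepsilon})$ and attained it up to a logarithm. Lobanov [7] removed the logarithm. These analyses use $\nabla f(x^\star)=0$, which generally fails for (1).

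A standard tool for (1) is the augmented Lagrangian
$$\mathcal L_\beta(x,y)=f(x)+\langle y,Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2.\tag{3}$$
Vyguzov and Stonyakin [13] showed that (3) is $(L_0^{\mathcal L},L_1)$-smooth on sublevel sets, and combined the framework of Xu [14] with the method of [12]. For $Q$ of diameter $R$, with $K$ outer iterations and $m$ queries per line search, their gradient bound is of order
$$(m+1)KR\sqrt{L_0^{\mathcal L}/\varepsilon}+K(L_1R)^2 .$$
Since $L_0^{\mathcal L}$ grows like $1/\varepsilon$, this is $O(1/\varepsilon)$. Another version of [13] treats $Q=\mathbb R^n$, and its best rate is also $O(1/\varepsilon)$.

For an $L$-Lipschitz gradient, sliding methods [4, 5, 6] need only $O(\sqrt{LR^2/\varepsilon})$ gradients. In our class, however, the Lipschitz constant on a ball of radius $R$ can be exponential in $L_1R$.

Write $L_\star=L_0+L_1\|\nabla f(x^\star)\|$ and let $L_A\ge\|A\|$. Our contributions are the following.

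- We solve (1) with
$$O\big(1+L_1R+\sqrt{L_\star R^2/\varepsilon}\big)\ \text{gradients and}\ \ O(1+L_ARY/\varepsilon)\ \text{products with }A,A^\top,\tag{4}$$
without knowing $L_\star$ (Theorem 1). The first bound does not involve $L_A$ or $Y$. The second does not involve $L_0$ or $L_1$.
- We show that each bound is optimal even if the other oracle is free (Theorem 2). This follows from known lower bounds by short arguments.
- We show that methods confined to the feasible set, even with exact projections onto it, cannot attain (4). Their additive term is of order exactly $L_1R\sqrt{\ln(L_1R)}$ (Theorem 3).

## 2 Minimization scheme

We translate the starting point to the origin. The inputs are $L_0,L_1,\varepsilon$ and positive bounds $R\ge\|x^\star\|$, $Y\ge\|y^\star\|$ and $L_A\ge\|A\|$, where $(x^\star,y^\star)$ is a KKT pair. Put
$$s=\max\{1,L_1R\},\qquad \beta=\frac{2Y}{RL_A},\qquad h=\frac{R}{2YL_A}.$$
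Let $\operatorname{clip}_\Gamma$ be the projection onto $\{\|\xi\|\le\Gamma\}$, and let $\ln_+=\max\{0,\ln\}$.

The basic routine has two features.

First, it keeps two copies of the primal variable. The copy $z$ sees only $f$, and the copy $w$ sees only the constraints. They are coupled by a multiplier $\xi$ that is clipped at level $\Gamma$. The constraints therefore cannot push an accelerated step out of the region where the local model of $f$ is valid.

Second, it runs on a time interval $(0,T]$ that is partitioned in two ways. The gradient is refreshed on intervals $I_k$, and the multiplier on intervals $J_j$. Either partition may be the finer one.

**Algorithm 1.** Two-clock clipped augmented Lagrangian method.

*Input:* $z_0$, $L\ge L_0$, $\Gamma\in[0,4L/L_1]$, $\nu\ge1$, $T>0$.

Set $T_0=0$, $x_0=z_0$, $w_0=c_0=0$ and $y_0=0$. Build piecewise constant functions $z(t),w(t)$ from left to right by the following rules.

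1. *Gradient step $k$, at time $T_{k-1}<T$.* Let $\alpha_1=1$ and $\alpha_k=(\nu+\sqrt{LT_{k-1}})^{-1}$ for $k\ge2$. Compute
$$u_k=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\qquad g_k=\nabla f(u_k),\qquad H_k=M(u_k)+4L,$$
$$a_k=\min\Big\{\alpha_kT_{k-1},\ \frac1{4\alpha_kH_k},\ T-T_{k-1}\Big\},\tag{5}$$
omitting the first entry when $k=1$. Set $T_k=T_{k-1}+a_k$ and $I_k=(T_{k-1},T_k]$.

2. *Multiplier step $j$, at time $(j-1)h<T$.* Set $J_j=((j-1)h,jh]$ and
$$\tilde y_j=y_{j-1}+\beta(Ac_{j-1}-b),\qquad p_j=A^\top\tilde y_j .$$

3. *Primal step, on each nonempty cell $I_k\cap J_j$.* With $\sigma=(1/a_k+1/h)^{-1}$, set
$$\zeta=z_{k-1}-a_kg_k,\qquad \omega=\sigma\Big(\frac{w_{k-1}}{a_k}+\frac{c_{j-1}}h-p_j\Big),\qquad w^\circ=\Pi_Q\Big(\frac{\sigma\zeta+a_k\omega}{\sigma+a_k}\Big),$$
$$\xi=\operatorname{clip}_\Gamma\Big(\frac{\zeta-w^\circ}{a_k}\Big),\qquad z(t)=\zeta-a_k\xi,\qquad w(t)=\Pi_Q(\omega+\sigma\xi).$$

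4. *When $I_k$ ends,* let $z_k,w_k$ be the means of $z,w$ over $I_k$. Let $x_k,\bar w_k$ be their means over $(0,T_k]$. If $T_k=T$, return $(x_k,\bar w_k)$.

5. *When $J_j$ ends,* let $c_j$ be the mean of $w$ over $J_j$, and set $y_j=y_{j-1}+\beta(Ac_j-b)$.

If clipping is inactive, then $z=w=w^\circ$. This is a proximal step on (3), with $f$ linearized at $u_k$ and the other terms linearized at $c_{j-1}$.

The vector $p_1=-\beta A^\top b$ is computed once for all runs. Apart from it, a run uses at most $2T/h$ products. Each cell costs two projections.

Several ingredients are borrowed. Averaged proximal centers come from sliding [4, 6], and primal-dual updates at different rates appear in [15]. Reducing the weight of a step after seeing the oracle's answer is the damping idea of Carmon et al. [1]. A weight schedule like $\alpha_k$, and the normalized initialization below, are used in [7].

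For given inputs of Algorithm 1, define the step budget
$$\mathcal N(t,S)=2+53\nu\ln_+(4H_1t)+106\sqrt{Lt}+256L_1^2S/\nu^2.\tag{6}$$
Let $\hat x$ be the warm start constructed below. Then $\mathrm{Run}(L,\delta)$ denotes Algorithm 1 with
$$z_0=\hat x,\qquad \Gamma=4L/L_1,\qquad \nu=s^{2/3},\qquad T=26R^2/\delta.$$
It is *aborted* if it has not returned after $\lfloor\mathcal N(T,104R^2)\rfloor$ gradient steps.

**Algorithm 2.** The complete method.

0. Replace $L_0$ by $\max\{L_0,L_1^2\varepsilon\}$.

1. *Warm start.* If $L_1R\le1$, set $\hat x=0$. Otherwise:
   - From $q_0=0$, make $\lfloor s\rfloor$ steps $q_{i+1}=q_i-\frac{\sqrt s}{L_1}\frac{\nabla f(q_i)}{\|\nabla f(q_i)\|}$, staying in place if the gradient vanishes. Among the $q_i$ of norm at most $2R$, let $q$ minimize $M$.
   - Make $\lceil12000s\rceil$ gradient steps of Algorithm 1 with $(z_0,L,\Gamma,\nu,T)=(q,L_0,0,\sqrt s,\infty)$. Among the $u_k$ of norm at most $6R$, let $\hat x$ minimize $M$. Here $z_k=z_{k-1}-a_kg_k$, so nothing involving $A$ or $Q$ has to be computed.

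2. *Bisection.* Set $\underline L=L_{\min}:=\max\{L_0,M(\hat x)/(1500s^{3/2})\}$ and $\overline L=e^{7s}M(\hat x)$. While $d:=\frac1{24}\ln(\overline L/\underline L)>1$:
   - Set $L=(\underline L\,\overline L)^{1/2}$ and call $\mathrm{Run}(L,dL/L_1^2)$.
   - If it returns $(x,w)$ with $L_1\|x-w\|\le d$ and $M(x)\le8dL$, set $\overline L=e^{6d}L$. Otherwise set $\underline L=L$.

3. *Final run.* Output the second component of $\mathrm{Run}(\overline L,\varepsilon/23)$.

The numerical constants are large and have not been optimized.

## 3 Ergodic convergence rate analysis

### 3.1 Basic facts

**Assumption 1.** There is a pair $(x^\star,y^\star)$ with $x^\star\in Q$, $\|x^\star\|\le R$, $\|y^\star\|\le Y$ and
$$0\in\nabla f(x^\star)+A^\top y^\star+N_Q(x^\star),\qquad Ax^\star=b .$$

Here $N_Q$ is the normal cone. The assumption is in force throughout. Put $f^\star=f(x^\star)$ and $G=\|\nabla f(x^\star)\|$. A point $w\in Q$ is an *$\varepsilon$-solution* if
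$$|f(w)-f^\star|\le\varepsilon,\qquad Y\|Aw-b\|\le\varepsilon.\tag{7}$$
For $Y\ge1$ this implies the criterion of [13].

Let $D(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge0$. For $w\in Q$, the KKT conditions give $\langle\nabla f(x^\star),w-x^\star\rangle\ge-Y\|Aw-b\|$. Hence, for all $x\in\mathbb R^n$ and $w\in Q$,
$$D(x,x^\star)\le f(x)-f^\star+G\|x-w\|+Y\|Aw-b\|.\tag{8}$$

The next inequalities are forms of [12, Lemmas 2.5 and 2.7]. Let $\phi(t)=e^t-t-1$, and note that $\phi(t)\le t^2$ on $[0,1]$.

**Lemma 1.** For all $x,x'$:

(a) $M(x')\le e^{L_1\|x'-x\|}M(x)$ and $L_1^2D(x',x)\le M(x)\phi(L_1\|x'-x\|)$;

(b) $L_1^2D(x',x)\ge M(x)\big(\ln\frac{M(x)}{M(x')}-1\big)$;

(c) $M(x')\le4M(x)+4L_1^2D(x',x)$.

*Proof.* By (2), $\ln M$ is $L_1$-Lipschitz. Inserting this in (2) and integrating twice gives (a).

Let $v$ be a unit vector in the direction of $\nabla f(x)-\nabla f(x')$, and put $u=x'+tv/L_1$ with $t\ge0$. We have
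$$0\le D(u,x)=D(x',x)+\langle\nabla f(x')-\nabla f(x),u-x'\rangle+D(u,x').$$
With (a), this gives
$$L_1^2D(x',x)\ge t|M(x)-M(x')|-M(x')\phi(t).$$
Part (b) is trivial if $M(x)\le M(x')$, and otherwise follows with $t=\ln(M(x)/M(x'))$. Part (c) follows with $t=1$, since $3-e>1/4$. ∎

### 3.2 Ergodic convergence rate analysis of a single run

The first lemma shows that the clipped multiplier acts as a norm penalty on $z-w$.

**Lemma 2.** On every cell, $\langle\xi,z-w\rangle\ge\frac\Gamma2\|z-w\|$.

*Proof.* Let $\xi^\circ=(\zeta-w^\circ)/a_k$ and $r=\xi^\circ-\xi$. We have
$$\omega+\sigma\xi^\circ-w^\circ=\frac{\sigma+a_k}{a_k}\Big(\frac{\sigma\zeta+a_k\omega}{\sigma+a_k}-w^\circ\Big)\in N_Q(w^\circ),$$
so $w^\circ=\Pi_Q(\omega+\sigma\xi^\circ)$. The projection is monotone and nonexpansive. Thus $\langle r,w^\circ-w\rangle\ge0$ and $\|w^\circ-w\|\le\sigma\|r\|\le a_k\|r\|$.

Also $z-w^\circ=a_kr$, so $\|z-w\|\le2a_k\|r\|$. If $r=0$ we are done. Otherwise $\xi=\Gamma r/\|r\|$, and $\langle\xi,z-w\rangle\ge\Gamma a_k\|r\|$. ∎

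Write $\Delta_k=z_k-z_{k-1}$ and $S_k=\sum_{i\le k}\|\Delta_i\|^2$. Because of clipping,
$$\|\Delta_k+a_kg_k\|\le a_k\Gamma.\tag{9}$$

**Proposition 1 (Ergodic estimate).** After every gradient step of Algorithm 1,
$$T_k\Big[f(x_k)-f^\star+\tfrac\Gamma2\|x_k-\bar w_k\|+2Y\|A\bar w_k-b\|\Big]+\tfrac12\|z_k-x^\star\|^2+\tfrac14S_k\le\tfrac12\|z_0-x^\star\|^2+\tfrac32R^2.\tag{10}$$

The proof is in Section 6.1. The estimate does not require $L\ge L_\star$, which is what allows us to test a guess $L$.

Next we count gradient steps. As in the unconstrained analysis of [10], steps with a large gradient are charged to $S_k$.

**Lemma 3.** After $k$ gradient steps of Algorithm 1, $k\le\mathcal N(T_k,S_k)$.

*Proof.* Assume $k>2$. Then $T_1=1/(4H_1)$, and the last entry of (5) is inactive at steps $1<i<k$. Call such a step *short* if $a_i<\alpha_iT_{i-1}/52$.

At a short step, $a_i=1/(4\alpha_iH_i)$ and $H_i>13/(\alpha_i^2T_{i-1})\ge13L$. Hence $L_1(\|g_i\|-\Gamma)\ge H_i-9L\ge H_i/4$. By (9),
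$$L_1\|\Delta_i\|\ge\frac{a_iH_i}4=\frac1{16\alpha_i}\ge\frac\nu{16}.$$
So there are at most $256L_1^2S_k/\nu^2$ short steps.

Let $\Psi(t)=\nu\ln t+2\sqrt{Lt}$. For $t\ge T_{i-1}$ we have $t\Psi'(t)\ge1/\alpha_i$. Every other step with $1<i<k$ therefore satisfies
$$\Psi(T_i)-\Psi(T_{i-1})\ge\alpha_i^{-1}\ln(1+\alpha_i/52)\ge1/53 .$$
There are at most $53(\Psi(T_k)-\Psi(T_1))$ of them. ∎

### 3.3 Locating the smoothness constant at the solution

In this subsection $L_0$, $M$ and $L_\star$ have the values they take after Step 0.

**Lemma 4 (Warm start).** Step 1 uses $O(s)$ gradients and no products. Its output satisfies $\|\hat x-x^\star\|\le7R$ and $M(\hat x)\le1500s^{3/2}L_\star$.

The proof is in Section 6.2.

**Lemma 5.** For $L\ge L_{\min}$, $\mathrm{Run}(L,\delta)$ uses $O(s^{2/3}\ln(2s)+\sqrt{LR^2/\delta})$ gradients and at most $104L_ARY/\delta$ products besides $p_1$. If it returns $(x,w)$, then $w\in Q$ and
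$$f(x)-f^\star+\tfrac{2L}{L_1}\|x-w\|+2Y\|Aw-b\|\le\delta.\tag{11}$$
If $L\ge L_\star$, it is not aborted, and
$$D(x,x^\star)+\tfrac L{L_1}\|x-w\|+Y\|Aw-b\|\le\delta.\tag{12}$$

*Proof.* The product count is $2T/h$. For the gradient count, use (6) with $\nu=s^{2/3}$, the bound $H_1/L\le1504s^{3/2}$, and
$$\nu\ln_+(4H_1T)\le\nu\ln\frac{4\nu^2H_1}L+\nu\ln_+\frac{LT}{\nu^2}\le\nu\ln\frac{4\nu^2H_1}L+\sqrt{LT}.$$

By Lemma 4, the right side of (10) is at most $26R^2$. This gives (11).

If $L\ge L_\star$, then $L/L_1\ge G$. By (8), the bracket in (10) is then nonnegative for every $k$, so $S_k\le104R^2$. Lemma 3 shows that the run ends within its budget. Finally, (8) and (11) give (12). ∎

A test at accuracy $L/L_1^2$ has a budget of order $s$, so ordinary bisection would lose a logarithm. Step 2 avoids this loss by using coarser tests while the interval is wide.

**Proposition 2.** Step 2 ends with $L_\star\le\overline L\le e^{24}L_\star$. It uses $O(s)$ gradients and at most $416L_ARY/\varepsilon$ products besides $p_1$.

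*Proof.* We show that $\underline L\le L_\star\le\overline L$ at all times. Initially this follows from Lemmas 4 and 1(a).

If $L\ge L_\star$, then (12) and Lemma 1(c) give $L_1\|x-w\|\le d$ and $M(x)\le4L+4dL\le8dL$. So a failed test implies $L<L_\star$.

Suppose the test is passed. We must show $L_\star\le e^{6d}L$, and we may assume $L<L_\star$. By (8) and (11),
$$L_1^2D(x,x^\star)\le dL+dL_1G\le2dL_\star .$$
Lemma 1(b) then gives
$$L_\star\le e^{2d+1}M(x)\le8de^{2d+1}L\le e^{6d}L,$$
where the last step uses $d>1$. The invariant follows, and the stopping rule gives $\overline L\le e^{24}L_\star$.

Each test replaces $d$ by $d/2$ or $3d/4$, and initially $d=O(s)$. So there are $O(\ln(2s))$ tests, and over all of them $\sum d^{-1/2}\le8$ and $\sum d^{-1}\le4$.

By Lemma 5, a test uses $O(s^{2/3}\ln(2s)+s/\sqrt d)$ gradients. The total is $O(s^{2/3}\ln^2(2s)+s)=O(s)$. Since $L\ge L_0\ge L_1^2\varepsilon$, a test uses at most $104L_ARY/(d\varepsilon)$ products. Summing proves the claim. ∎

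### 3.4 Ergodic convergence rate analysis of the complete method

**Theorem 1 (Main result).** Let $f$ be convex and $(L_0,L_1)$-smooth, let Assumption 1 hold, and let $\varepsilon>0$. Algorithm 2 outputs an $\varepsilon$-solution of (1) after
$$N_f=O\Bigg(1+L_1R+\sqrt{\frac{(L_0+L_1\|\nabla f(x^\star)\|)R^2}{\varepsilon}}\Bigg)$$
gradient evaluations,
$$N_A=O\Big(1+\frac{L_ARY}\varepsilon\Big)$$
products with $A$ or $A^\top$, and $O(N_f+N_A)$ projections onto $Q$. All implied constants are absolute.

*Proof.* Step 0 increases $\sqrt{L_\star R^2/\varepsilon}$ by at most $L_1R$, so we may work with the new $L_0$. The counts then follow from Lemma 4, Proposition 2 and Lemma 5.

In the final run, $\delta=\varepsilon/23$ and $L=\overline L\ge L_\star\ge L_1^2\delta$. By (12),
$$Y\|Aw-b\|\le\delta,\qquad L_1\|x-w\|\le L_1^2\delta/L\le1 .$$
Lemma 1(c) gives $M(x)\le8L$, and Lemma 1(a) gives $M(w)\le8eL$. By convexity, (11) and (12),
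$$f(w)-f^\star\le f(x)-f^\star+\frac{8eL}{L_1}\|x-w\|\le(1+8e)\delta\le\varepsilon .$$
Taking $x=w$ in (8) gives $f(w)-f^\star\ge-\delta$. ∎

**Remark 1.** Compared with [13], the gradient count falls from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, the term $(L_1R)^2$ becomes $L_1R$, and the factors $m$ and $K$ disappear. The penalty $\beta$ does not depend on $\varepsilon$. If $x^\star$ is interior to $Q$, then $L_\star=L_0+L_1\|A^\top y^\star\|\le L_0^{\mathcal L}$.

## 4 Details on optimality

In this section $G\ge0$ is a prescribed bound and $L_\star=L_0+L_1G$. Let $\mathcal P$ be the class of instances of (1), in all dimensions, that satisfy Assumption 1 with $\|A\|\le L_A$ and $\|\nabla f(x^\star)\|\le G$. Methods are deterministic and know the parameters of $\mathcal P$. A query to $f$ returns its value and gradient.

**Theorem 2.** Suppose that a method finds an $\varepsilon$-solution of every instance in $\mathcal P$.

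(a) Let $4\varepsilon\le L_\star R^2$. Even if the method knows $A$, $b$ and $Q$, its worst-case number of queries to $f$ satisfies
$$1+N_f\ge\tfrac1{150}\big(1+L_1R+\sqrt{L_\star R^2/\varepsilon}\big).$$

(b) Suppose it accesses $A$ only through products with $A$ and $A^\top$. Even if it knows $f$, $b$ and $Q$, its worst-case number of products satisfies $1+N_A\ge L_ARY/(2\varepsilon)$.

The proof is in Section 7.1. Part (a) is a reduction to [10]. Part (b) is the classical bound of Nemirovsky [8] for linear equations; see also [9].

Algorithm 2 evaluates gradients at infeasible points, and the next theorem shows that it must. Call a method *feasible* if it knows $C=\{x\in Q:Ax=b\}$ and all its queries and its output lie in $C$. We restrict attention to instances with $0\in C$.

**Theorem 3 (The price of feasibility).** There are absolute constants $c,s_0>0$ such that the following holds whenever $L_1R\ge s_0$.

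(a) If $\varepsilon\le L_0R^2$, every feasible method needs at least $cL_1R\sqrt{\ln(L_1R)}$ queries on some instance in $\mathcal P$. The instance has $Q=\mathbb R^n$, a single equation, and $\nabla f(x^\star)=0$.

(b) Some feasible method solves all instances in $\mathcal P$ with $O\big(L_1R\sqrt{\ln(L_1R)}+\sqrt{L_\star R^2/\varepsilon}\big)$ gradients.

The proof is in Sections 7.2 and 7.3. Together with Theorem 2(a), whose instances have $0\in C$, part (a) shows that (b) is optimal for $4\varepsilon\le L_0R^2$.

The distinction matters when the additive term dominates. For example, take $G=0$ and $\varepsilon=L_0/L_1^2$. The complexity is $\Theta(L_1R)$ for general methods and $\Theta(L_1R\sqrt{\ln(L_1R)})$ for feasible ones.

## 5 Conclusion

The gradient and matrix-vector complexities of (1) are given by (4), in the range of Theorem 2, and one augmented Lagrangian method attains both. The only effect of the constraints on the gradient complexity is to replace $L_0$ by $L_0+L_1\|\nabla f(x^\star)\|$. This statement is false for methods that must remain feasible.

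The results are worst-case bounds, and no numerical comparison has been made. Adaptation to unknown $L_0$, $L_1$, $R$ and $Y$ is not addressed here.

## 6 Missing proofs in Section 3

### 6.1 Proof of Proposition 1

**The accelerated step.** Let $v_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k$. By (9) and (5),
$$L_1\|v_k-u_k\|=L_1\alpha_k\|\Delta_k\|\le\alpha_ka_kH_k\le\tfrac14 .$$
Lemma 1(a) therefore gives
$$\frac{a_k}{\alpha_k}D(v_k,u_k)\le a_k\alpha_kH_k\|\Delta_k\|^2\le\tfrac14\|\Delta_k\|^2.$$

Since $a_k\le\alpha_kT_k$, the identity
$$T_kx_k=\Big(T_k-\frac{a_k}{\alpha_k}\Big)x_{k-1}+\frac{a_k}{\alpha_k}v_k$$
expresses $x_k$ as a convex combination. Let $l_k$ be the linearization of $f$ at $u_k$. Then
$$f(v_k)\le(1-\alpha_k)f(x_{k-1})+\alpha_kl_k(z_k)+D(v_k,u_k),$$
$$l_k(z_k)=f^\star-D(x^\star,u_k)+\langle g_k,z_k-x^\star\rangle .$$
Combining these facts with convexity of $f$ gives
$$T_k(f(x_k)-f^\star)\le T_{k-1}(f(x_{k-1})-f^\star)+a_k\langle g_k,z_k-x^\star\rangle-a_kD(x^\star,u_k)+\tfrac14\|\Delta_k\|^2.\tag{13}$$

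**The primal step.** On $I_k\cap J_j$ put
$$P(t)=\Big\langle p_j+\frac{w-c_{j-1}}h,\,w-x^\star\Big\rangle .$$
The definition of $z$ and the projection inequality for $w$ give
$$g_k+\frac{z-z_{k-1}}{a_k}=-\xi,\qquad \frac{\langle w-w_{k-1},w-x^\star\rangle}{a_k}+P\le\langle\xi,w-x^\star\rangle .$$
Take the inner product of the first relation with $z-x^\star$, add the second, and apply Lemma 2:
$$\langle g_k,z-x^\star\rangle+\frac{\langle z-z_{k-1},z-x^\star\rangle+\langle w-w_{k-1},w-x^\star\rangle}{a_k}+P+\frac\Gamma2\|z-w\|\le0 .$$

Let $E_k=\frac12\|z_k-x^\star\|^2+\frac12\|w_k-x^\star\|^2$. Integrate over $I_k$ and apply Jensen's inequality to the two convex quadratics. This yields
$$a_k\langle g_k,z_k-x^\star\rangle+E_k-E_{k-1}+\tfrac12\|\Delta_k\|^2+\int_{I_k}\Big(P+\frac\Gamma2\|z-w\|\Big)dt\le0 .$$
Combine this with (13), sum over the steps, and apply Jensen's inequality to the norm:
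$$T_k\Big[f(x_k)-f^\star+\tfrac\Gamma2\|x_k-\bar w_k\|\Big]+\int_0^{T_k}P\,dt+E_k+\tfrac14S_k\le\tfrac12\|z_0-x^\star\|^2+\tfrac12R^2.\tag{14}$$

**The multiplier step.** This is the usual primal-dual estimate (cf. [2]), applied to interval means. Fix $y$ with $\|y\|\le2Y$ and put
$$W(c,y')=\tfrac12\|c-x^\star\|^2+\tfrac h{2\beta}\|y'-y\|^2 .$$
Suppose $J=J_j\cap(0,T_k]$ has length $\theta h>0$. Let $c$ be the mean of $w$ on $J$, and let $y^+=y_{j-1}+\beta(Ac-b)$. By $Ax^\star=b$ and Jensen's inequality,
$$\int_J\big(P-\langle y,Aw-b\rangle\big)dt\ge\theta\Big[\frac h\beta\langle\tilde y_j-y,y^+-y_{j-1}\rangle+\langle c-c_{j-1},c-x^\star\rangle\Big].$$
The bracket equals
$$W(c,y^+)-W(c_{j-1},y_{j-1})+\tfrac12\|c-c_{j-1}\|^2+\tfrac h{2\beta}\big(\|\tilde y_j-y_{j-1}\|^2-\|\tilde y_j-y^+\|^2\big).$$
We have $\tilde y_j-y^+=\beta A(c_{j-1}-c)$ and $h\beta L_A^2=1$. So the bracket is at least $W(c,y^+)-W(c_{j-1},y_{j-1})$.

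On complete intervals, $\theta=1$ and $(c,y^+)=(c_j,y_j)$, so these bounds telescope. An incomplete last interval contributes at least $-W(c_{j-1},y_{j-1})$. Since $h/\beta=R^2/(4Y^2)$, we have $W(0,0)\le R^2$. Hence
$$\int_0^{T_k}P\,dt\ge T_k\langle y,A\bar w_k-b\rangle-R^2 .$$
Maximize over $\|y\|\le2Y$ and substitute in (14). ∎

### 6.2 Proof of Lemma 4

The cost is clear from the description of Step 1. If $L_1R\le1$, then $M(0)\le eL_\star$ and the claim holds. Assume from now on that $s=L_1R>1$. We use the bound $f(x)-f^\star\ge-G\|x-x^\star\|$.

**Normalized steps.** Suppose $\|q_i-x^\star\|\le R$ and $M(q_i)>e^{3\sqrt s}L_\star$. Then $sL_\star\le M(q_i)$, and Lemma 1(b) gives
$$\begin{aligned}L_1^2\langle\nabla f(q_i),q_i-x^\star\rangle&=L_1^2\big(D(x^\star,q_i)+f(q_i)-f^\star\big)\\&\ge(3\sqrt s-1)M(q_i)-sL_\star\ \ge\ \sqrt s\,L_1\|\nabla f(q_i)\|.\end{aligned}$$
A normalized step from $q_i$ therefore reduces the squared distance to $x^\star$ by at least $s/L_1^2=R^2/s$. This cannot happen $\lfloor s\rfloor+1$ times.

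So some $q_i$ with $i\le\lfloor s\rfloor$ has $M(q_i)\le e^{3\sqrt s}L_\star$, and the first such point is within $R$ of $x^\star$. Consequently
$$\|q-x^\star\|\le3R,\qquad M(q)\le e^{3\sqrt s}L_\star .$$

**Accelerated steps.** If $T_1>1/L_\star$, then $M(u_1)=M(q)<L_\star$ and we are done. Otherwise let $k$ be the last executed step with $T_k\le1/L_\star$, and put $\rho=\max_{0\le i\le k}\|z_i-x^\star\|$.

For $i\le k$ we have $T_iG\le1/L_1\le R$ and $\|x_i-x^\star\|\le\rho$. Hence (10) gives
$$\tfrac12\|z_i-x^\star\|^2+\tfrac14S_i\le6R^2+R\rho .$$
It follows that $\rho\le5R$ and $S_k\le44R^2$. Also $4H_1T_k\le4(e^{3\sqrt s}+4)\le e^{5\sqrt s}$. By Lemma 3,
$$k\le2+265s+106+11264s<12000s .$$

Thus step $k+1$ is executed, and $1/L_\star<T_{k+1}\le2T_k$. Since $\Delta_i=-a_ig_i$,
$$\min_{i\le k}\|g_i\|\le\frac1{T_k}\sum_{i\le k}\|\Delta_i\|\le2L_\star\sqrt{kS_k}\le1454L_\star R\sqrt s .$$
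The points $u_1,\dots,u_k$ are within $5R$ of $x^\star$, so all of them are candidates for $\hat x$. Therefore $M(\hat x)\le1500s^{3/2}L_\star$. Finally, $\|\hat x\|\le6R$ gives $\|\hat x-x^\star\|\le7R$. ∎

## 7 Missing proofs in Section 4

### 7.1 Proof of Theorem 2

(a) We use the following result.

> **[10, Theorem 4.10].** Let $L_0'R^2\ge\varepsilon'$. Suppose a method uses at most $N$ value-gradient queries and, in every dimension, finds an $\varepsilon'$-minimizer of every convex $(L_0',L_1')$-smooth function that has a minimizer of norm at most $R$. Then $1+N\ge\frac1{75}\big(1+\sqrt{L_0'R^2/\varepsilon'}+L_1'R\big)$.

Let $\varphi$ be such a function with $(L_0',L_1')=(L_\star/2,L_1/2)$ and minimizer $u^\star$. Define
$$f(u,t)=\varphi(u)+Gt,\qquad A(u,t)=L_At,\qquad b=0 .$$
Since $\|\nabla f\|\ge(\|\nabla\varphi\|+G)/2$, the function $f$ is $(L_0,L_1)$-smooth.

If $G\le L_AY$, take $Q=\mathbb R^n$ and $y^\star=-G/L_A$. Otherwise take $Q=\{t\ge0\}$ and $y^\star=0$. In both cases $x^\star=(u^\star,0)$ satisfies Assumption 1, and $\|\nabla f(x^\star)\|=G$.

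Every $\varepsilon$-solution $(u,t)$ has $Gt\ge-\varepsilon$, so $\varphi(u)-\varphi(u^\star)\le2\varepsilon$. One query to $\varphi$ simulates one query to $f$. Apply the cited theorem with $\varepsilon'=2\varepsilon$.

(b) Let $K=N_A+1$, $f=0$ and $Q=\mathbb R^{2K}$. Given two orthonormal systems $(e_i)_{i\le K}$ and $(v_i)_{i\le K}$, set $e_{K+1}=0$ and
$$A=\frac{L_A}2\sum_{i=1}^K(e_i-e_{i+1})v_i^\top,\qquad b=\frac{L_AR}{2\sqrt K}\,e_1 .$$
Then $\|A\|\le L_A$, and $x^\star=\frac R{\sqrt K}\sum_iv_i$, $y^\star=0$ is a KKT pair.

Fix $e_1$. We may assume that the method requests exactly $N_A$ products. At the $k$-th request, choose $v_k$ and $e_{k+1}$ orthogonal to their predecessors and to all $k$ vectors submitted so far. At the end, choose $v_K$ orthogonal to its predecessors, to all submitted vectors, and to the output $x$. Each answer then involves only vectors that were already chosen when it was given.

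We obtain $\langle\sum_ie_i,Ax-b\rangle=-L_AR/(2\sqrt K)$. Hence $\varepsilon/Y\ge\|Ax-b\|\ge L_AR/(2K)$. ∎

### 7.2 Proof of Theorem 3(a)

The notation of this subsection is local. As in [10], the hard function is built by conjugation over a polytope. Here its gradients have a large component normal to the constraint, and their scale decreases slowly along the chain.

**Construction.** Let $\kappa\ge3$ and $N=\lceil\kappa^2\ln\kappa/4\rceil$. For $1\le i\le N$ put
$$\ell_i=\kappa(1-\kappa^{-2})^{i-1},\qquad\theta_i=\ell_i/\kappa\le1,\qquad\tau_i=e^{\ell_i}.$$
Note that $\ell_N\ge\kappa e^{-2(N-1)/\kappa^2}\ge\sqrt\kappa$.

The variable is $x=(u,t)\in\mathbb R^{2N}\times\mathbb R$, and the constraint is $t=0$. For orthonormal $v_1,\dots,v_N\in\mathbb R^{2N}$, let $g_i=\tau_i(\theta_iv_i,1)$. On the cone $\|p\|\le\tau$ define the continuous function
$$\psi(p,\tau)=\tau\ln\tau-\tau+\frac{\|p\|^2}{2\tau},\qquad\psi(0,0)=0 .$$
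Set
$$F(x)=\max_{\lambda\ge0,\ \sum_i\lambda_i\le1}\Big\{\sum_i\lambda_i\big(\langle g_i,x\rangle+3\ell_i\tau_i\big)-\psi\Big(\sum_i\lambda_ig_i\Big)\Big\}.\tag{15}$$
The function $F$ is convex.

Write $g=(p,\tau)=\sum_i\lambda_ig_i$ and $\eta=p/\tau$, so that $\|\eta\|\le1$. The second derivative of $\psi$ in a direction $(p',\tau')$ is
$$\frac{\tau'^2+\|p'-\tau'\eta\|^2}\tau\ge\frac{\|p'\|^2+\tau'^2}{3\tau}.\tag{16}$$
Thus the objective in (15) is concave in $\lambda$. Every maximizer has $\tau>0$, because $-\tau\ln\tau$ has infinite slope at $0$. The partial derivative of the objective in $\lambda_i$ is $\tau_iB_i$, where
$$B_i=\theta_i\langle v_i,u-\eta\rangle+t+3\ell_i-\ln\tau+\tfrac12\|\eta\|^2 .$$
An admissible $\lambda\ne0$ is optimal if and only if there is $\mu\ge0$ with
$$\tau_iB_i\le\mu,\qquad\lambda_i(\tau_iB_i-\mu)=0\quad\text{for all }i,\qquad\mu\Big(1-\sum_i\lambda_i\Big)=0.\tag{17}$$

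**Smoothness.** Let $g$ and $\tilde g$ be optimal at $x$ and $\tilde x$. Adding the two first-order optimality inequalities and using (16) gives
$$\langle g-\tilde g,x-\tilde x\rangle\ge\langle\nabla\psi(g)-\nabla\psi(\tilde g),g-\tilde g\rangle\ge\frac{\|g-\tilde g\|^2}{3\max\{\tau,\tilde\tau\}} .$$
So the optimal $g$ is unique, and $\nabla F(x)=g$ by Danskin's theorem. Moreover,
$$\|\nabla F(x)-\nabla F(\tilde x)\|\le3\max\{\|\nabla F(x)\|,\|\nabla F(\tilde x)\|\}\,\|x-\tilde x\| .$$
Since $\langle\nabla\psi(g),g\rangle-\psi(g)=\tau$, condition (17) gives $F(x)=\mu\sum_i\lambda_i+\tau\ge\tau$. Hence $\|\nabla F\|\le\sqrt2F$.

Let $\chi(r)=\int_{-\infty}^r\min\{1,\max\{0,r'-1\}\}\,dr'$ and $f=\chi\circ F$. Then $f$ is convex, $f\ge\max\{0,F-2\}$, and $\nabla f=\chi'(F)\nabla F$ is locally Lipschitz. Along a line traversed at unit speed, the derivative of $\nabla f$ almost everywhere has norm at most
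$$3\chi'(F)\|\nabla F\|+\mathbf 1_{\{F\le2\}}\|\nabla F\|^2\le3\|\nabla f\|+8 .$$
So $f$ is $(8,3)$-smooth.

**The solution.** At $x^\star=(-3\kappa\sum_iv_i,\,0)$, all the terms $\langle g_i,x^\star\rangle+3\ell_i\tau_i$ vanish. Thus $F(x^\star)\le\max_\tau(\tau-\tau\ln\tau)=1$. It follows that $f(x^\star)=0$ and $\nabla f(x^\star)=0$. Also
$$\|x^\star\|=3\kappa\sqrt N\le3\kappa^2\sqrt{\ln\kappa}.$$

**A feasible query reveals one direction.** Let $x=(u,0)$ with $u\perp v_j,\dots,v_N$. We claim that $F(x)$ and $\nabla F(x)$ are determined by $u$ and $v_1,\dots,v_j$.

Let $\lambda$ maximize (15) under the extra restriction that $\lambda_i=0$ for $i>j$. It satisfies (17) for $i\le j$, with some $\mu\ge0$. To show that it is optimal in (15), it suffices to prove
$$\tau_iB_i\le\max\{0,\tau_jB_j\}\qquad\text{for all }i>j.\tag{18}$$

Fix $i>j$. Put $\Delta=\ell_j-\ell_i$ and $\pi=\lambda_j\tau_j/\tau$. Then
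$$\Delta\ge\ell_j/\kappa^2=\theta_j^2/\ell_j,\qquad\pi\le\min\{1,\tau_j/\tau\}.$$
Since $\langle v_i,\eta\rangle=0$ and $\langle v_j,\eta\rangle=\theta_j\pi$,
$$B_j-B_i=3\Delta-\theta_j^2\pi\ge\Delta(3-\ell_j\pi).$$

If $\tau\ge\ell_j\tau_j$, then $\ell_j\pi\le1$, so $B_i\le B_j$. As $\tau_i\le\tau_j$, this gives (18).

If $\tau<\ell_j\tau_j$, then $B_j\ge2\ell_j-\ln\ell_j-1\ge\ell_j$. Using $\tau_j-\tau_i\ge\tau_i\Delta$, we get
$$\tau_jB_j-\tau_iB_i=(\tau_j-\tau_i)B_j+\tau_i(B_j-B_i)\ge\tau_i\Delta\ell_j-\tau_i\Delta\ell_j=0 .$$
This proves (18) and the claim.

At the same point $x$, the choice $\lambda_j=1$ in (15) gives
$$F(x)\ge\tau_j\big(2\ell_j+1-\theta_j^2/2\big)\ge2e^{\sqrt\kappa}.\tag{19}$$

**Resisting oracle.** Suppose a feasible method makes $N-1$ queries, padding with dummy queries if necessary. Regard its output as the $N$-th point. When the $j$-th point $(u_j,0)$ is submitted, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and $u_1,\dots,u_j$.

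By the claim, the answers can be computed from the vectors chosen so far, and they agree with the final $f$. By (19), the output has error at least $2e^{\sqrt\kappa}-2$.

**Scaling.** The function $x\mapsto\frac{9L_0}{8L_1^2}f(L_1x/3)$ is $(L_0,L_1)$-smooth. Choose $\kappa$ so that $9\kappa^2\sqrt{\ln\kappa}=L_1R$. Then the rescaled minimizer has norm at most $R$.

For $L_1R\ge s_0$ with $s_0$ large, we have $\kappa\ge(L_1R)^{1/3}\ge3$. The error of the output is at least
$$\frac{9L_0}{8L_1^2}\big(2e^{(L_1R)^{1/6}}-2\big)>L_0R^2\ge\varepsilon .$$
Hence at least $N\ge\frac1{36}L_1R\sqrt{\frac13\ln(L_1R)}$ queries are needed. ∎

### 7.3 Proof of Theorem 3(b)

Let $L=L_0+L_1G\ge M(x^\star)$, $s=L_1R\ge3$, $\nu=s/\sqrt{\ln s}$ and $T=R^2/(2\varepsilon)$. Define
$$\lambda(t)=1+\ln_+\frac{\nu^2}{Lt},\qquad\gamma(t)=1+\frac\nu{\lambda(t)}+\sqrt{Lt}.$$
The function $\gamma$ is nondecreasing.

Start from $x_0=z_0=0$. Use rule 1 of Algorithm 1, but with $\alpha_k=1/\gamma(T_{k-1})$ for $k\ge2$, and update
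$$z_k=\Pi_C(z_{k-1}-a_kg_k),\qquad x_k=\frac{T_{k-1}x_{k-1}+a_kz_k}{T_k}.$$
All points are feasible and $\|\Delta_k\|\le a_k\|g_k\|$, so the proof of (13) applies. Adding the projection inequality and summing gives
$$T_k(f(x_k)-f^\star)+\sum_{i\le k}a_iD(x^\star,u_i)\le R^2/2.\tag{20}$$
Both terms are nonnegative. In particular, $x_k$ is an $\varepsilon$-solution once $T_k=T$.

It remains to count the steps with $k\ge2$ and $T_k<T$. Call such a step *short* if $a_k<\alpha_kT_{k-1}/200$. Write $\lambda,\gamma$ for the values at $T_{k-1}$. At a short step, $a_k=\gamma/(4H_k)$ and
$$\frac{H_k}L>\frac{50\gamma^2}{LT_{k-1}}\ge\frac{50e^{\lambda-1}}{\lambda^2}\ge8e^{\lambda/2}.$$
The middle inequality uses $\gamma\ge\sqrt{LT_{k-1}}$ if $\lambda=1$, and $\gamma\ge\nu/\lambda$ otherwise. The last uses $e^{\lambda/2}/\lambda^2\ge e^2/16$.

Hence $M(u_k)\ge H_k/2\ge e^{1+\lambda/2}L$, and Lemma 1(b) gives
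$$L_1^2a_kD(x^\star,u_k)\ge\frac{\gamma\lambda}{16}\ge\frac\nu{16}.$$
By (20), there are at most $8s^2/\nu=8s\sqrt{\ln s}$ short steps.

Every other counted step contributes at least $\gamma\ln(1+1/(200\gamma))\ge1/201$ to the integral
$$\int_{T_1}^T\frac{\gamma(t)}t\,dt\le\ln\frac T{T_1}+\nu\ln\lambda(T_1)+\nu\ln_+\frac{LT}{\nu^2}+2\sqrt{LT}.$$
If $T_1<T$, Lemma 1(a) gives $1/(LT_1)=4H_1/L\le4(e^s+4)$. So $\lambda(T_1)=O(s)$, and the integral is $O(s+\nu\ln s+\sqrt{LT})$.

The total number of steps is therefore $O\big(s\sqrt{\ln s}+\sqrt{LR^2/\varepsilon}\big)$. ∎
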